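# Breaking the Loop: State Estimation Can Make Feedback Optimization Exponentially Fragile on Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picallo, Bolognani and Dörfler interconnect a Kalman filter with a projected gradient controller and certify stability for an exact grid model. We determine how far this certificate extends to inexact line parameters. We consider linearized resistive radial feeders with $N\ge4$ nominally identical lines and uncorrelated measurement noise. For one controllable injection and a separable voltage penalty, the largest relative error that is always tolerated at small step sizes is exactly $1/(2F_N+1)$, where $F_N$ is the $N$-th Fibonacci number. With full state feedback, every error below 100% is tolerated. On the extremal feeder, no tuning removes the instability, and neither does any smooth time-invariant controller that is exponentially stable and optimal on the nominal model. The effect requires voltage sensors that are accurate relative to the load information, and we quantify this dependence. Finally, with exact parameters, the nonlinearity of the power flow alone can destabilize the loop on twelve lines.

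## I. Introduction

Online feedback optimization steers the controllable injections of a grid by evaluating an optimization algorithm on measurements. Much of its appeal is that it needs only a rough model. When the penalized outputs are measured directly, Colombino et al. [2] give sufficient conditions for robust stability, and Ortmann et al. [3] operate an experimental feeder with a sensitivity matrix of all ones.

Distribution grids are rarely measured everywhere. Picallo, Bolognani and Dörfler [1] therefore supply the controller with a Kalman state estimate. Their theorem assumes an exact linear model, and they attribute the success of their simulation to the robustness of feedback. Guo et al. [4], [5] study related schemes based on least squares. In [4], the effect of model mismatch on the gradient is assumed to be uniformly bounded. In [6], an extended Kalman filter is used with known grid parameters, and the tracking error is bounded in terms of the variation of the estimate.

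However, an estimator with wrong line parameters mistakes part of each control action for a change of load. This creates a second feedback path, whose sign need not be right. To our knowledge, the amount of mismatch that the interconnection can withstand has not been determined.

In this paper we find its exact worst-case value for linearized resistive feeders with identical lines, one controllable injection and a separable penalty. For several injections and fixed cost parameters, we find it up to a polynomial factor. We then study the effects of pseudo-measurements, of other controllers and of the nonlinear power flow.

That a Kalman filter can destroy the margins of state feedback is known from Doyle's example for LQG control [7]. We also use a determinant-sign argument from integral control [8] and a geometric property of least squares [9], and Fibonacci numbers are classical in ladder networks [10]. The main new step is a sharp bound that holds over all trees, sensor placements and measurement weights.

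Section II describes the model, Section III states the results, and Section IV evaluates them on a small feeder. The proofs are in the Appendix.

## II. Preliminaries

### A. Distribution Grid Model

The feeder is a tree with buses $0,\dots,N$, where bus $0$ is the point of common coupling (PCC). Lines are resistive and injections are active. All lines have the same nominal resistance, and the unit of power is chosen to make it $1$. The true resistance of line $\ell$ is $1+\theta_\ell$, with $\|\theta\|_\infty<1$.

Let $V\in\mathbb R^N$ contain the deviations from the PCC voltage, and let $p$ contain the injections. Let $A$ be the reduced incidence matrix, so that $AV$ lists downstream minus upstream voltages, and put $L=A^TA$. In the linearized power flow, the line flows are $A^{-T}p$ and

$$V=R_\theta p,\qquad R_\theta=A^{-1}\operatorname{diag}(1+\theta)A^{-T}.\tag{1}$$

Thus $(R_\theta)_{ij}$ is the resistance shared by the paths from the PCC to $i$ and $j$, and $R_0=L^{-1}$.

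We write $p=\mathbb I_cS+d$, where $S\in\mathbb R^{N_c}$ is controllable and $d$ is the load. The columns of $\mathbb I_c$ are distinct unit vectors $\mathbf e_c$. The nominal sensitivity is $B=R_0\mathbb I_c$. The increments $\omega_{l,t}=d_t-d_{t-1}$ are independent with law $\mathcal N(0,\Sigma_l)$.

### B. Problem Setup

The optimal set-point $S_t^*$ minimizes $f(S)+g(V)$ over $S\in\mathcal F$, subject to (1) with load $d_t$. Our examples have $N_c=1$, $\mathcal F=\mathbb R$ and the *standard costs*

$$f(S)=\tfrac12(S-S_{\rm ref})^2,\qquad g(V)=\frac\rho2\sum_{i\in\mathcal D}\max(0,|V_i|-V_{\max})^2,\tag{2}$$

with $\rho,V_{\max}>0$. These have the form used in [1], where $\mathcal D$ contains all buses. Our local instability results also hold for any interval $\mathcal F$ with the equilibrium in its interior.

### C. Measurements

Each measurement or pseudo-measurement is a bus voltage, a bus injection or a line flow, and no quantity is listed twice. Hence

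$$y_t=G_\theta p_t+\omega_{y,t},$$

where $G_\theta$ consists of rows of $R_\theta$, $I$ and $A^{-T}$. The noise is white, independent of the loads, and has law $\mathcal N(0,\Sigma_y)$. The estimator uses the nominal measurement matrix $H=G_0L$.

### D. Estimation and Feedback Optimization

We study the loop of [1] with its stationary Kalman gain:

$$\begin{aligned}\hat V_t&=M\big(\hat V_{t-1}+B(S_t-S_{t-1})\big)+Ky_t,\\ S_{t+1}&=\Pi_{\mathcal F}\big[S_t-\epsilon\big(\nabla f(S_t)+B^T\nabla g(\hat V_t)\big)\big].\end{aligned}\tag{3}$$

Here $K=PH^T\Sigma_y^{-1}$, $M=I-KH$, and $P\succ0$ solves $P^{-1}=(P+R_0\Sigma_lR_0)^{-1}+H^T\Sigma_y^{-1}H$.

**Assumption 1.** Throughout:

1. $\mathcal F$ is nonempty, closed and convex.
2. $f$ is $\eta$-strongly convex with Lipschitz gradient.
3. $g$ is convex with $L_g$-Lipschitz gradient.
4. $H$ has full column rank.
5. $\Sigma_l\succ0$, and $\Sigma_y\succ0$ is diagonal.

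Since $M=P(P+R_0\Sigma_lR_0)^{-1}$ has its eigenvalues in $(0,1)$, the filter by itself is stable for every $\theta$.

## III. State Estimation for Feedback Optimization under Model Mismatch

### A. The Estimated Sensitivity

Let $W=(H^T\Sigma_y^{-1}H)^{-1}H^T\Sigma_y^{-1}$ be the weighted least squares matrix, and define

$$\hat R=WG_\theta,\qquad \hat B=\hat R\,\mathbb I_c,\qquad E=\hat B-B.$$

Because $K=(I-M)W$, the quantity $e_t=\hat V_t-\hat Rp_t$ obeys

$$e_{t+1}=M\big(e_t-E(S_{t+1}-S_t)-\hat R\omega_{l,t+1}\big)+K\omega_{y,t+1}.\tag{4}$$

The filter therefore tracks $\hat Rp_t$, and the controller sees the sensitivity $\hat B$. For $\theta=0$ we have $E=0$, which is the separation used in [1]. The following lemma bounds its failure. We use $F_1=F_2=1$.

**Lemma 1.** For every feeder, measurement set and $\Sigma_y$, and all buses $i,c$,

$$|(\hat R-R_\theta)_{ic}|\le2F_N\|\theta\|_\infty .$$

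Equality is attained by the following *ladder* (Fig. 1). Let $N\ge4$ and $m=\lfloor N/2\rfloor$.

- The trunk is a path $a_0,\dots,a_m$, extended by a bus $a_{m+1}$ if $N$ is odd. Its last bus is numbered $N$.
- A leaf $b_j$ is attached to $a_j$ for $0\le j<m$. The PCC is $b_1$, and the controllable bus is $c=b_0$.
- Voltages are measured at $a_0$ and at each $b_j$ with $j\ne1$. Injections are measured at all trunk buses except $N$.

The *$\delta$-perturbed ladder* has $\theta=\delta$ on $(b_0,a_0)$, $\theta=-\delta$ on $(a_0,a_1)$ and $(b_1,a_1)$, and no other errors.

```
 b0=c*  b1=PCC   b2*    b3*    b4*
   |      |       |      |      |
  a0* -- a1 ---- a2 --- a3 --- a4 --- a5 = bus N
```
*Fig. 1. The ladder for $N=10$. Stars mark voltage sensors.*

### B. The Exact Tolerance

We call the loop *stable* if each constant load $d$ has a unique noise-free equilibrium set-point $\bar S(d)$ and, for every sufficiently small $\epsilon>0$, there are $C>0$ and $r<1$ such that $z_t=(S_t-\bar S(d_t),e_t)$ satisfies

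$$\|z_t\|\le Cr^t\|z_0\|+C\sum_{k=1}^tr^{t-k}\big(\|\omega_{l,k}\|+\|\omega_{y,k}\|\big)\tag{5}$$

for all initial conditions and noise sequences. This implies exponential boundedness in mean square. For $\theta=0$, $z_t$ consists of the optimality and estimation errors of [1]. For $\theta\neq0$, the equilibrium is in general biased.

**Theorem 1.** Let $N\ge4$ and $\delta_N=1/(2F_N+1)$.

**(a)** If $N_c=1$, $g(V)=\sum_ig_i(V_i)$ and $\|\theta\|_\infty\le\delta_N$, the loop is stable.

**(b)** For any $N_c$ and $g$, the loop is stable if $\|\theta\|_\infty<\delta_N\sqrt{\eta/(L_gNN_c)}$.

**(c)** Consider the $\delta$-perturbed ladder with the standard costs, $N\in\mathcal D$ and

$$(1+1/\rho)\,\delta_N<\delta<1.\tag{6}$$

There is a load $d^\circ$ such that, for all $\epsilon>0$, $\Sigma_y$ and $\Sigma_l$, the loop has an equilibrium at which the estimate is exact and the Jacobian has a real eigenvalue greater than $1$.

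**(d)** In (c), suppose that $\mathcal D=\{N\}$, or that $\mathcal D$ contains all buses and $\delta>(N+11+1/\rho)\delta_N$. Then for all $\epsilon>0$, $\Sigma_y$ and $\Sigma_l$ there is $\lambda>1$ such that, from every initial condition,

$$\limsup_{t\to\infty}\lambda^{-2t}\,\mathbb E|S_t-S_t^*|^2>0.\tag{7}$$

Since $\rho$ is arbitrary, the constant in (a) cannot be increased for any $N\geq4$. For fixed cost parameters, (b) and (c) show that the tolerance is $\big((1+\sqrt5)/2\big)^{-N}$ up to a polynomial factor.

The estimator is responsible for this decay. With full state feedback, $\hat B$ is replaced by $R_\theta\mathbf e_c\ge0$, and the proof of (a) applies to every $\|\theta\|_\infty<1$.

**Remark 1.** Without a restriction on the nominal resistances, there is no positive tolerance. Take a path $0,1,2$ with nominal resistances $r_1,r_2$. Control bus $1$, and measure its voltage and injection. An error $-\delta$ on the first line gives $\hat B_2=r_1-\delta(r_1+r_2)$, which is negative when $r_2/r_1$ is large. Lemma 3 in the Appendix then gives instability for large $\rho$.

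### C. Pseudo-Measurements

Load forecasts limit the amplification in Lemma 1, to the extent that the filter trusts them. Suppose that every bus has an injection measurement or pseudo-measurement. Let $\kappa$ be the largest standard deviation among these, divided by the smallest standard deviation of a voltage sensor.

**Theorem 2.** Let $N\ge 4$, $N_c=1$, and let $g$ be separable.

**(a)** The loop is stable if $\|\theta\|_\infty\le1/(\kappa N^3)$.

**(b)** There is an absolute constant $C$ with the following property. Give the measurements of the $\delta$-perturbed ladder a common standard deviation $\sigma$. Add pseudo-measurements of all remaining injections, with standard deviation $\kappa\sigma$ and $\kappa\ge CF_N$. For the standard costs with $\mathcal D=\{N\}$ and $2(1+1/\rho)\delta_N<\delta<1$, the divergence (7) holds for all $\epsilon>0$ and $\Sigma_l$.

Thus, for fixed $\rho$ and large $\kappa$, an error of order $1/\kappa$ destabilizes a feeder with $O(\log\kappa)$ lines. By (a), this is optimal for such feeders up to a factor $O(\log^3\kappa)$. More accurate voltage sensors make the worst case less robust.

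### D. Other Controllers

Consider any finite-dimensional time-invariant controller

$$\xi_{t+1}=\Phi(\xi_t,y_t),\qquad S_t=\Psi(\xi_t)$$

that uses the $N$ measurements of the ladder. We take constant loads and no noise.

**Theorem 3.** Take the costs and the load $d^\circ$ of Theorem 1(c). Suppose that, on the nominal ladder, the closed loop has a locally exponentially stable equilibrium $\xi^\circ$ near which $\Phi,\Psi$ are $C^1$. Suppose also that its continuation delivers the optimal set-point for all loads near $d^\circ$. Under (6), $\xi^\circ$ is then an equilibrium on the $\delta$-perturbed ladder, with a real Jacobian eigenvalue greater than $1$.

A remedy must therefore change the measurements or give up one of these hypotheses. Controllers that identify the lines by probing, for example, are not covered.

### E. Nonlinear Power Flow

The nonlinear case is left as future work in [1]. With exact resistances, unity power factor and PCC voltage $1$, the real solutions of the AC power flow satisfy

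$$p_i=(1+V_i)(LV)_i.\tag{8}$$

**Theorem 4.** Take the ladder with $\theta=0$, move the controllable injection to $a_0$, and let the grid obey (8). Use (3) with the standard costs and $N\in\mathcal D$. If

$$V_{\max}(\rho F_N-1)\ge(1+\rho)\lceil N/2\rceil,\tag{9}$$

there are a load and a reference $S_{\rm ref}$ for which the loop has an equilibrium that is unstable for all $\epsilon>0$, $\Sigma_y$ and $\Sigma_l$. The estimate is exact at this equilibrium. With full state feedback, the same operating point is locally exponentially stable for small $\epsilon$.

## IV. Test Case

### A. Settings

We take the ten-line ladder of Fig. 1 with $\delta=1\%$. The values below come from the closed form (11), and no simulation is involved.

### B. Results

| Bus | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|---|
| True sensitivity | 0.99 | 0.99 | 0.99 | 0.99 | 0.99 |
| Estimated sensitivity | 0.97 | 0.93 | 0.83 | 0.57 | −0.11 |

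Curtailing the generator lowers every true voltage but raises the estimate at $a_5$, so the controller curtails further. The equilibrium is unstable for every $\rho>100/11$, in our normalized units.

The tolerance $\delta_N$ is about $0.90\%$ for ten lines and $0.0074\%$ for twenty. With the voltage band $V_{\max}=0.06$ of [1], condition (9) holds for $N=12$ and $\rho\ge3$.

## V. Conclusions

On linearized resistive feeders with identical lines, one controllable injection and a separable penalty, the stability certificate of [1] extends to relative line errors of $1/(2F_N+1)$ and no further. This is a worst-case statement, and it does not say that typical feeders are unstable. It does show that the robustness of full state feedback cannot be assumed once an estimator is inserted. In the single-input case, checking $B_i\hat B_i\ge0$ at every bus is a sufficient test for a given feeder.

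The exact tolerance for several injections remains open, as do meshed and unbalanced grids.

## Appendix A. Proof of Theorem 1

Put $\Gamma(S,v)=\nabla f(S)+B^T\nabla g(\hat BS+v)$. The controller then reads $S_{t+1}=\Pi_{\mathcal F}[S_t-\epsilon\Gamma(S_t,\hat Rd_t+e_t)]$. We first give a stability criterion, which adds the filter dynamics to the monotonicity condition of [2], and then an instability criterion.

**Lemma 2.** If, for some $\mu>0$, $\Gamma(\cdot,v)$ is $\mu$-strongly monotone for all $v$, the loop is stable.

*Proof.* By (4), equilibria have $e=0$. Since $\Gamma$ is Lipschitz, the map $S\mapsto\Pi_{\mathcal F}[S-\epsilon\Gamma(S,\hat Rd)]$ is a contraction for small $\epsilon$. Its fixed point $\bar S(d)$ is unique, independent of $\epsilon$ and Lipschitz in $d$.

Consider one step without noise. Write $x=S-\bar S$, $\Delta=S^+-S$ and $h=\Gamma(S,\hat Rd+e)-\Gamma(\bar S,\hat Rd)$. Projections are firmly nonexpansive [11], so $\|x^+\|^2\le\langle x^+,x-\epsilon h\rangle$. Equivalently,

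$$\|x^+\|^2\le\|x\|^2-\|\Delta\|^2-2\epsilon\langle x+\Delta,h\rangle.$$

Choose a norm $\|\cdot\|_*$ in which $M$ is a contraction. We have

$$\langle x,h\rangle\ge\mu\|x\|^2-C\|x\|\|e\|_*,\qquad \|h\|\le C(\|x\|+\|e\|_*),$$

and $-2\epsilon\langle\Delta,h\rangle\le\frac12\|\Delta\|^2+2\epsilon^2\|h\|^2$. For small $\epsilon$, Young's inequality and (4) therefore give

$$\begin{aligned}\|x^+\|^2&\le(1-\mu\epsilon)\|x\|^2-\tfrac12\|\Delta\|^2+C_1\epsilon\|e\|_*^2,\\ \|e^+\|_*^2&\le\nu\|e\|_*^2+C_2\|\Delta\|^2,\end{aligned}$$

with $C_1,C_2>0$ and $\nu<1$ independent of $\epsilon$.

Let $C_3=2C_1/(1-\nu)$ and require $\epsilon C_2C_3\le\frac12$. Then $\|x\|^2+\epsilon C_3\|e\|_*^2$ contracts by the factor $\max(1-\mu\epsilon,(1+\nu)/2)$. Noise adds $\bar S(d_t)-\bar S(d_{t+1})$ to $x^+$ and $K\omega_{y,t+1}-M\hat R\omega_{l,t+1}$ to $e^+$. The triangle inequality gives (5). ∎

**Lemma 3.** Take the standard costs and any $\epsilon>0$. Let $D$ be a diagonal $0/1$ matrix with $1+\rho B^TD\hat B<0$.

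1. At any equilibrium where $\nabla^2g(\hat V)=\rho D$, the Jacobian has a real eigenvalue $\lambda>1$.
2. If $D$ is the indicator of $\mathcal D$, then (7) holds.

*Proof.* The Jacobian $J$ is the map

$$x^+=x-\epsilon\big(x+\rho B^TD(\hat Bx+e)\big),\qquad e^+=M\big(e-E(x^+-x)\big).\tag{10}$$

The vector with $x=1$ and $e=-(\lambda-1)(\lambda I-M)^{-1}ME$ is an eigenvector for $\lambda$ whenever

$$\lambda-1+\epsilon(1+\rho B^TD\hat B)-\epsilon\rho(\lambda-1)B^TD(\lambda I-M)^{-1}ME=0.$$

The left side is continuous on $[1,\infty)$, negative at $1$, and tends to $+\infty$. This proves 1.

For 2, the difference $\nabla g(V)-\rho DV$ is bounded. Hence $\zeta_t=(S_t,e_t)$ satisfies $\zeta_{t+1}=J\zeta_t+n_t+b_t$. Here $b_t$ is uniformly bounded, and $n_t$ is $(0,K\omega_{y,t+1})$ plus a fixed linear function of $(d_t,\omega_{l,t+1})$.

Let $w=(w_S,w_e)$ be a real left eigenvector for $\lambda$. If $w_e$ were zero, the first row of $J$ would be $(\lambda,0)$, contradicting $B^TD\ne0$. Since $K$ has full row rank, $w_e^TK\ne0$. Now

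$$\lambda^{-t}w^T\zeta_t=w^T\zeta_0+\sum_{k<t}\lambda^{-k-1}w^T(n_k+b_k).$$

As $\mathbb E\|n_k\|^2=O(k)$, this converges in mean square to the sum of a Gaussian variable and a bounded variable. The Gaussian has positive variance, because the measurement noise is independent of the loads. So the limit is not almost surely zero.

If $\lambda^{-t}S_t$ tended to zero in mean square, then so would $\lambda^{-t}e_t$, by (4) and the stability of $M$. This is a contradiction. Finally, $S_t^*$ is Lipschitz in $d_t$, so $\mathbb E|S_t^*|^2=O(t)$, and (7) follows. ∎

### A. Proof of (a) and (b)

Let $\delta=\|\theta\|_\infty$. In (a), if $B_i\neq0$, the paths to $i$ and $c$ share a line, so $(R_\theta)_{ic}\ge1-\delta$. Lemma 1 gives

$$\hat B_i\ge1-\delta-2F_N\delta\ge0.$$

Each function $S\mapsto B_ig_i'(\hat B_iS+v_i)$ is therefore nondecreasing, and Lemma 2 applies with $\mu=\eta$.

In (b), the entries of $E$ have modulus at most $(2F_N+N)\delta\le2\delta/\delta_N$. Hence $\|E\|_2^2<4\eta/L_g$. Let $x=S-S'$ and $h=\nabla g(\hat BS+v)-\nabla g(\hat BS'+v)$. The Baillon–Haddad inequality [11] states that $\langle\hat Bx,h\rangle\ge\|h\|^2/L_g$. Thus

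$$\langle Bx,h\rangle\ge\|h\|^2/L_g-\|Ex\|\|h\|\ge-\tfrac14L_g\|Ex\|^2.$$

Lemma 2 applies with $\mu=\eta-L_g\|E\|_2^2/4$.

### B. Proof of (c) and (d)

The ladder has $N$ measurements. Its matrix $H$ is invertible, because the injection equations determine the trunk voltages one after another.

The vector $B$ equals $3$ at $b_0$, $2$ at $a_0$ and $1$ elsewhere. The vector $(R_\theta-R_0)\mathbf e_c$ equals $-2\delta$ at $a_0$ and $-\delta$ elsewhere. Since $HE=(G_\theta-G_0)\mathbf e_c$, the vector $E$ takes these values at the voltage sensors, and $(LE)_{a_j}=0$ for $a_j\ne N$.

Write $E_{a_j}=-\delta(1+x_j)$. The equations at $a_0$ and $a_1$ give $x_1=2$ and $x_2=6$. For $2\le j<m$ they give $x_{j+1}=3x_j-x_{j-1}$. For odd $N$, the last one is $x_{m+1}=2x_m-x_{m-1}$. Consequently

$$E_{a_j}=-\delta(2F_{2j}+1)\quad(1\le j\le m),\qquad E_N=-\delta/\delta_N.\tag{11}$$

Fix $a>V_{\max}$ and set

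$$V^\circ=a\mathbf e_N,\qquad S^\circ=S_{\rm ref}-\rho(a-V_{\max}),\qquad d^\circ=LV^\circ-\mathbf e_cS^\circ.$$

Only the last line carries flow, and its resistance is exact. The nominal and perturbed grids therefore have the same voltages and measurements at this point. So $(S^\circ,\hat V=V^\circ)$ is an equilibrium on both grids.

Only bus $N$ exceeds its limit. With $D=\mathbf e_N\mathbf e_N^T$, condition (6) gives

$$1+\rho B^TD\hat B=1+\rho(1-\delta/\delta_N)<0.$$

Lemma 3 proves (c) and the first case of (d). For the second case, all entries of $E$ are negative, so

$$B^T\hat B\le\|B\|^2+E_N=N+11-\delta/\delta_N.$$

Lemma 3 then applies with $D=I$. ∎

### C. Proof of Lemma 1

The matrix $\hat R-R_\theta$ is linear in $\theta$, so we normalize $\|\theta\|_\infty\le1$. Fix $i$ and $c$, and let $\mathcal P$ be the path from the PCC to $c$.

**Reduction to a circuit.** We use the following result [9]. If $H$ has full column rank and $\Sigma_y\succ0$ is diagonal, then $Wy$ is a convex combination of the vectors $H_{\mathcal J}^{-1}y_{\mathcal J}$, where $\mathcal J$ ranges over the sets of $N$ linearly independent rows. It therefore suffices to treat an invertible $H$.

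Consider the voltage errors $u=(\hat R-R_\theta)\mathbf e_c$ and the flow errors $A\hat R\mathbf e_c-A^{-T}\mathbf e_c$. The vector $A^{-T}\mathbf e_c$ is the indicator of $\mathcal P$. Hence the flow error $q$ from $a$ to $b$ on a line satisfies

$$u_a=u_b+q+s,\qquad|s|\le\iota,\tag{12}$$

where $s$ is a constant of the line, and $\iota$ is $1$ on $\mathcal P$ and $0$ elsewhere. The remaining equations are:

- $u_b=0$ at each voltage sensor and at the PCC;
- $q=0$ at each flow sensor;
- Kirchhoff's current law at each bus with a measured injection.

Since $H$ is invertible, this system has exactly one solution.

**The induction claim.** Root the tree at $i$. A *branch* consists of a line $(a,b)$, with $a$ nearer to $i$, and everything beyond it. Let $\mathcal R$ be the set of pairs $(u_a,q)$ compatible with the equations of its lines and of its buses other than $a$. This set is nonempty. Define

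$$Q_n=\{(\alpha,\beta)\in\mathbb R_{\ge0}^2:\ \alpha,\beta\le2F_n,\ \alpha+\beta\le2F_{n+1}\}.$$

These sets increase with $n$, are closed under decreasing a coordinate towards zero, and satisfy

$$(\alpha,\beta)\in Q_n\ \Longrightarrow\ (\alpha+\beta,\beta),\ (\alpha,\alpha+\beta)\in Q_{n+1}.\tag{13}$$

We claim that $\mathcal R$ is the whole plane, a straight line $q=\gamma(u_a-u^\circ)$ with $0\le\gamma\le1$, or a point $(u^\circ,q^\circ)$. Put $q^\circ=0$ in the first two cases. Put $u^\circ=0$ for the plane and when $\gamma=0$. With $\alpha=|u^\circ|$ and $\beta=|q^\circ|$, we also claim that a branch with $n$ lines has

$$(\alpha,\beta+\iota)\in Q_n,\tag{14}$$

where $\iota$ refers to $(a,b)$. If the branch contains no line of $\mathcal P$, its equations are homogeneous, so $\alpha=\beta=0$.

**The shape of $\mathcal R$.** Assume the claims for the branches $k=1,\dots,r$ that leave $b$, where $r\ge0$. Add a dummy index with $\alpha_0=\beta_0=0$.

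Call $u_b$ *pinned* if $u_b=0$ is imposed or some $\mathcal R_k$ is a point. Call $q$ *free* if the current law is absent at $b$ or some $\mathcal R_k$ is the plane. The equations at and beyond $b$ allow the following pairs $(u_b,q)$:

| | $q$ free | $q$ not free |
|---|---|---|
| $u_b$ not pinned | the plane | $q=\bar\gamma(u_b-w)$, with $\bar\gamma=\sum_k\gamma_k$ |
| $u_b$ pinned | $u_b=w$ | a point $(w,q^\circ)$ |

In the upper right case, $w$ is a convex combination of the $u_k^\circ$. We take $w=0$ if $\bar\gamma=0$ and for the plane. In the pinned cases, take $j=0$ if $u_b=0$ is imposed. Otherwise take $j$ such that $\mathcal R_j$ is a point, so that $w=u_j^\circ$. In every case there is an index $j$ with $|w|\le\alpha_j$.

In the lower right case, $q^\circ$ is the sum of the flows into the $r$ branches. A point $\mathcal R_k$ contributes $\beta_k$ in modulus, and a straight line contributes at most $|w|+\alpha_k$.

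A flow sensor on $(a,b)$ intersects the set in the table with $\{q=0\}$. The result is the axis $q=0$ or the point $(w,0)$.

Finally, (12) maps the plane to itself and points to points. It maps a straight line of slope $\bar\gamma\in[0,\infty]$ through $(w,0)$ to one of slope $\bar\gamma/(1+\bar\gamma)\in[0,1]$ through $(w+s,0)$. This proves the claim about the shape, together with

$$\beta\le\beta_j+\sum_{1\le k\le r,\ k\ne j}\big(\alpha_j+\max(\alpha_k,\beta_k)\big),\qquad\alpha\le\alpha_j+\beta+\iota.\tag{15}$$

**Proof of (14).** At most two of the $r$ branches contain lines of $\mathcal P$.

*None does.* Then $\beta=0$ and $\alpha\le\iota$, and $(1,1)\in Q_1$.

*Only branch 1 does.* Since $\mathcal P$ is connected, $\iota\le\iota_1$. Also $n\ge n_1+r$.

If $j=1$, then (15) gives $\beta+\iota\le\beta_1+\iota_1+(r-1)\alpha_1$. Applying (13) $r-1$ times shows that $(\alpha_1,\beta+\iota)\in Q_{n_1+r-1}$. One more application gives (14).

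If $j\ne1$, then both $\alpha$ and $\beta+\iota$ are at most

$$z=\max(\alpha_1,\beta_1)+\iota_1\le\min(2F_{n_1}+1,\,2F_{n_1+1})\le F_{n_1+2}.$$

The last step uses the second term of the minimum for $n_1=1$, and the first for $n_1\ge2$. Thus $(z,z)\in Q_{n_1+1}$, which gives (14).

*Branches 1 and 2 do.* Then $\iota=0$, $\iota_1=\iota_2=1$ and $n\ge n_1+n_2+r-1$. By symmetry, assume $j\ne2$. With $z=\alpha_1+\beta_1+\alpha_2+\beta_2$, (15) gives

$$\beta\le z+(r-2)\alpha_1,\qquad \alpha\le\alpha_1+\beta.$$

For $k,l\ge1$ we have

$$F_{k+l}-F_{k+1}=\sum_{h=k}^{k+l-2}F_h\ge\sum_{h=1}^{l-1}F_h=F_{l+1}-1.$$

Together with the induction hypothesis, this yields

$$\begin{aligned}z&\le2(F_{n_1+1}+F_{n_2+1}-1)\le2F_{n_1+n_2},\\ \alpha_1+z&\le2(F_{n_1+2}+F_{n_2+1}-1)\le2F_{n_1+n_2+1}.\end{aligned}$$

So $(\alpha_1,z)\in Q_{n_1+n_2}$, and $r-1$ applications of (13) give (14).

**The root.** Apply the table at $b=i$ with $q=0$. The possible values of $u_i$ form either $\mathbb R$ or $\{w\}$. Uniqueness excludes $\mathbb R$, so $|u_i|=|w|\le\alpha_j\le2F_N$. ∎

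## Appendix B. Proofs of Theorems 2–4

### A. Proof of Theorem 2

For (a), write $\kappa=\sigma_p/\sigma_v$, using the two standard deviations in its definition. We have $E=W\Delta$ with $\Delta=(G_\theta-G_0)\mathbf e_c$. The vector $\Delta$ is supported on at most $N$ voltage rows, and its entries have modulus at most $N\|\theta\|_\infty$.

All injections are measured, so $H^T\Sigma_y^{-1}H\succeq\sigma_p^{-2}L^2$. Hence $W\Sigma_yW^T\preceq\sigma_p^2R_0^2$. By the Cauchy–Schwarz inequality,

$$|E_i|\le\sigma_p\|R_0\mathbf e_i\|\,\|\Sigma_y^{-1/2}\Delta\|\le\kappa N^3\|\theta\|_\infty\le1.$$

Each $B_i$ is a nonnegative integer, so $B_i\hat B_i\ge0$. We conclude as in Theorem 1(a).

For (b), let $H$ and $E$ refer to the ladder without the added rows. Suppose $\|HV\|_\infty\le1$, and set $V_{a_{-1}}=V_{a_{-2}}=0$. The measurement equations give

$$|V_{a_j}-3V_{a_{j-1}}+V_{a_{j-2}}|\le3\qquad(0\le j\le m).$$

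Hence $|V_{a_j}|\le3\sum_{k=0}^jF_{2k+2}<3F_{2j+3}$. Moreover, $|V_{b_j}|\le1$, and for odd $N$ we have $|V_N|\le2|V_{a_m}|+|V_{a_{m-1}}|+1$. Summing gives $\|V\|_2\le C_0F_N$ for an absolute constant $C_0$. Therefore $\|H^{-1}\|_2\le C_0F_N$ and $\|E\|_2\le2C_0F_N\delta$.

The added rows form a submatrix $H'$ of $L$, so $\|H'\|_2\le6$. They replace $E$ by

$$E'=(I+Z)^{-1}E,\qquad Z=\kappa^{-2}(H^TH)^{-1}H'^TH'.$$

Since $\|Z\|_2\le36C_0^2/C^2$, a large absolute $C$ ensures $\|E'-E\|_2\le F_N\delta$. By (11), $E'_N\le-\delta/(2\delta_N)$, and Lemma 3 applies. ∎

### B. Proof of Theorem 3

The two grids give the same measurements at $(S^\circ,d^\circ)$, and $S^\circ$ is nominally optimal. So $\xi^\circ$ is an equilibrium on both. The Jacobians are

$$J_0=\Phi_\xi+\Phi_yG_0\mathbf e_c\Psi_\xi,\qquad J_\theta=J_0+\Phi_yHE\Psi_\xi.$$

The matrix $J_0$ is Schur stable, so $\det(I-J_0)>0$. Let $T=\Psi_\xi(I-J_0)^{-1}\Phi_y$. By the implicit function theorem, the nominal equilibrium set-point has derivative $TG_0=THR_0$ with respect to $d$.

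Near $d^\circ$, the optimal set-point solves

$$S-S_{\rm ref}+\rho(S+\mathbf e_N^TR_0d-V_{\max})=0.$$

Equating the two derivatives gives $TH=-\frac{\rho}{1+\rho}\mathbf e_N^T$. The matrix determinant lemma, (11) and (6) now give

$$\frac{\det(I-J_\theta)}{\det(I-J_0)}=1-THE=1-\frac{\rho}{1+\rho}\frac{\delta}{\delta_N}<0.$$

The monic polynomial $\det(\lambda I-J_\theta)$ therefore has a real root greater than $1$. ∎

### C. Proof of Theorem 4

Bus $N$ is at distance $h=\lceil N/2\rceil$ from the PCC. Choose $\tau$ with $V_{\max}/h<\tau<V_{\max}/(h-1)$, and set

$$V^\circ=\tau R_0\mathbf e_N,\quad d=\tau(1+h\tau)\mathbf e_N,\quad S^\circ=0,\quad S_{\rm ref}=\rho(h\tau-V_{\max}).$$

These values solve (8). Only bus $N$ exceeds its limit, $V_c^\circ=\tau$ and $B_N=1$.

Differentiating (8) at this point gives

$$(L+\beta\mathbf e_N\mathbf e_N^T)\frac{\partial V}{\partial S}=\frac{\mathbf e_c}{1+\tau},\qquad\beta=\frac\tau{1+h\tau}.$$

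The matrix is positive definite, so the power flow has a smooth local solution, with

$$0<\frac{\partial V_N}{\partial S}=\frac1{(1+\tau)(1+\beta h)}<\frac1{1+\tau}.$$

With full state feedback, $S^\circ$ is an equilibrium with multiplier $1-\epsilon(1+\rho\,\partial V_N/\partial S)$. It is therefore stable for small $\epsilon$.

All measured injections other than that at $c$ vanish. By (8), the noise-free $y$ thus differs from $HV$ only in the injection row of $c$, by $V_cS/(1+V_c)$. The corresponding column of $H^{-1}$ vanishes at the voltage sensors and equals $-1,-3,-8,\dots$ at $a_1,a_2,a_3,\dots$, ending in $-F_N$ by the same recurrences as in (11). Hence

$$(H^{-1}y)_N=V_N-F_N\frac{V_cS}{1+V_c}.$$

At $S=0$ we have $H^{-1}y=V^\circ$, so the estimate is exact and (3) is at equilibrium. With $e=\hat V-H^{-1}y$, its linearization is (10), where now $\hat B=H^{-1}\partial y/\partial S$ and $D=\mathbf e_N\mathbf e_N^T$. By (9) and $\tau>V_{\max}/h$,

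$$1+\rho\hat B_N<1+\rho\,\frac{1-F_N\tau}{1+\tau}=\frac{1+\rho-\tau(\rho F_N-1)}{1+\tau}<0.$$

The eigenvalue computation of Lemma 3 completes the proof. ∎
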